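# Sparse phase retrieval of one-dimensional signals by a mirror argument

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Beinert and Plonka states that $N$ spikes with pairwise different knot differences and end coefficients of different modulus are determined, up to trivial ambiguities, by $\mathcal O(N^2)$ equispaced Fourier intensities. We give a short proof without Prony's method and without induction. The number of samples originally stated, $\frac32N(N-1)+1$, is too small in general, as we show by counterexamples with two and three spikes. We prove the theorem with $2N(N-1)+1$ samples for all signals satisfying the original hypotheses. We also obtain the original number whenever the linear system used by Beinert and Plonka is invertible, and we show that this is almost always the case. Both results carry over to splines.

## 1. Introduction

The modulus of the Fourier transform rarely determines a one-dimensional signal, so uniqueness in phase retrieval depends on prior knowledge. We consider sparse signals

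$$f=\sum_{j=1}^N c_j\,\delta_{T_j},\qquad T_1<\dots<T_N,\quad c_j\in\mathbb C\setminus\{0\},\tag{1.1}$$

where $\delta_T$ is the Dirac distribution at $T\in\mathbb R$. The signal and its support are called *collision-free* if the differences $T_j-T_k$ with $j\ne k$ are pairwise different.

The main theorem of Beinert and Plonka [BP17, Theorem 3.1] concerns collision-free signals with $|c_1|\ne|c_N|$ and a step size $h>0$ with $h(T_N-T_1)<\pi$. It asserts that the intensities $|\hat f(h\ell)|$, $\ell=0,\dots,\frac32N(N-1)$, determine $f$ up to trivial ambiguities. The proof recovers the autocorrelation by Prony's method and computes three initial knots with their coefficients. An induction with two cases then yields the other knots and coefficients.

**Contribution of this paper.** We replace Prony's method by a Vandermonde determinant, and the induction by one observation. If two different collision-free sets have the same end points and the same differences, then an inner point of one is the mirror image of an inner point of the other. Once both signals have their heavier end on the right, a single inequality excludes such a pair. The support is thus identified without computing any coefficient.

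The theorem cannot be proved exactly as printed, because it is false for $N=2$ and $N=3$ (Examples 5.2 and 5.3). The reduction to $\frac32N(N-1)+1$ samples in [BP17, Section 3.1] solves a linear system whose matrix $H$ can be singular. Under the original hypotheses on $f$ and $h$, we prove that

- $2N(N-1)+1$ samples always suffice, which is optimal for $N=2$;
- $\frac32N(N-1)+1$ samples suffice if $H$ is invertible, that is, whenever the original argument applies.

We further show that $H$ is invertible for almost all signals. We do not decide whether this condition can be dropped for $N\ge4$ spikes or for splines.

**Related work on sparse phase retrieval.** Beinert and Rezaei [BR23, Theorem 1] restate the theorem with $2N(N-1)+2$ samples, together with the same inductive reconstruction. That version is correct and follows in full from Theorem 3.2(a) below. The same number of samples occurs in the earlier two-stage method of Chen, Eldar and Goldsmith [CEG14]. Ohlsson and Eldar [OE14] use the sparsity of the autocorrelation in a similar way for discrete signals.

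Ranieri et al. [RCLV13] treat real collision-free signals with known autocorrelation. They rely on the theorem of Bekir and Golomb [BG07], which classifies the collision-free sets that are not determined by their distances; see also [XX26]. We do not use this classification.

Two ideas in our proof are borrowed. The largest distance not yet accounted for is attained at an end point, which is the basis of the backtracking algorithm for the turnpike problem [LSS03]. The use of $|c_1|\ne|c_N|$ to tell a knot from its mirror image is due to [BP17]. The simplification comes from applying the first idea only once, to the common part of two supports, and from seeing that the second needs only the order of $|c_1|$ and $|c_N|$, not their values.

**Organization of this paper.** Section 2 fixes the notation. Section 3 proves the theorem for spikes, and Section 4 transfers it to splines. Section 5 contains a reconstruction algorithm and the counterexamples.

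## 2. Trivial ambiguities and the autocorrelation

For $f$ as in (1.1), we write $f[t]$ for the coefficient at $t$, with $f[t]=0$ outside the support. Then $\hat f(\omega)=\sum_t f[t]\,e^{-i\omega t}$ and

$$|\hat f(\omega)|^2=\sum_\tau a_f[\tau]\,e^{-i\omega\tau},\qquad a_f[\tau]:=\sum_{s-t=\tau}f[s]\,\overline{f[t]}.\tag{2.1}$$

The *autocorrelation* $a_f$ is unchanged if $f$ is replaced by a rotation $e^{i\alpha}f$, a shift $f(\cdot-t_0)$, or the conjugate reflection $\overline{f(-\,\cdot)}$. These operations and their compositions are the *trivial ambiguities*.

As in [BP17], the number $N$ and the step size $h$ are known. Let $\mathcal S_N(h)$ be the set of all signals with at most $N$ spikes whose support has diameter less than $\pi/h$. We say that given samples *determine* $f$ if every $g\in\mathcal S_N(h)$ with the same samples equals $f$ up to trivial ambiguities. Nothing else is assumed about $g$.

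## 3. Phase retrieval for spike signals

A single spike is determined by $|\hat f(0)|$, so let $N\ge2$. We put

$$M:=\tfrac12N(N-1),\qquad p_\ell:=|\hat f(h\ell)|^2,\qquad H:=\bigl(p_{n+k}-p_{n+2M+1-k}\bigr)_{n=0,\;k=1}^{M-1,\;M}.$$

The matrix $H$ is that of the last linear system for the Prony coefficients in [BP17, Section 3.1]. It is needed only for the smaller number of samples.

### 3.1. First step: Uniqueness of the autocorrelation

Part (a) of the following lemma is the classical Vandermonde argument. Part (b) condenses the symmetry argument of [BP17] and adds its missing hypothesis.

**Lemma 3.1.** *Let $f,g\in\mathcal S_N(h)$ satisfy $|\hat f(h\ell)|=|\hat g(h\ell)|$ for $\ell=0,\dots,L$. Then $a_f=a_g$ if*

*(a) $L=4M$, or*

*(b) $L=3M$ and $H$ is invertible.*

*Proof.* By (2.1),

$$\sum_\tau\bigl(a_f[\tau]-a_g[\tau]\bigr)\,(e^{-ih\tau})^\ell=0\qquad(\ell=0,\dots,L),\tag{3.1}$$

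where $\tau$ runs through the knot differences of $f$ and of $g$, including $0$. The nodes $e^{-ih\tau}$ are distinct because $|h\tau|<\pi$.

(a) There are at most $4M+1$ nodes, so the Vandermonde system (3.1) has only the zero solution.

(b) List the distances between the knots of $f$ as $\tau_1,\dots,\tau_M$, padding with zeros if necessary, and set

$$\Lambda_f(z):=(z-1)\prod_{\nu=1}^M\bigl(z^2-2z\cos(h\tau_\nu)+1\bigr)=\sum_{k=0}^{2M+1}\lambda_kz^k.$$

This polynomial vanishes at all nodes of $f$, so $\sum_k\lambda_kp_{n+k}=0$. Since $\lambda_0=-1$ and $\lambda_{2M+1-k}=-\lambda_k$, the equations for $n=0,\dots,M-1$ read

$$H\,(\lambda_k)_{k=1}^M=(p_n-p_{n+2M+1})_{n=0}^{M-1}.\tag{3.2}$$

They involve only $p_0,\dots,p_{3M}$, and hence $\Lambda_f=\Lambda_g$. So (3.1) has at most $2M+1$ nodes, and we conclude as in (a). ∎

### 3.2. Second step: Uniqueness of the signal

**Theorem 3.2.** *Let $f$ be a collision-free signal of the form (1.1) with $|c_1|\ne|c_N|$, and let $0<h<\pi/(T_N-T_1)$. Then $f$ is determined by the intensities $|\hat f(h\ell)|$ with*

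*(a) $\ell=0,\dots,2N(N-1)$;*

*(b) $\ell=0,\dots,\frac32N(N-1)$, provided that $H$ is invertible.*

*Proof.* Let $g\in\mathcal S_N(h)$ have the same samples, and let $A$ and $B$ be the supports of $f$ and $g$. By Lemma 3.1, both signals have the same autocorrelation $a$. It does not vanish at any of the $N(N-1)$ non-zero differences of $A$, so these are differences of $B$ too. As $B$ has at most $N$ points, it has exactly $N$, is collision-free, and satisfies $B-B=A-A$. In particular, for either signal the sum defining $a[\tau]$ at a non-zero difference has a single term.

After shifts and conjugate reflections, both supports have the end points $\pm r$, and

$$|f[-r]|<|f[r]|,\qquad |g[-r]|\le|g[r]|.\tag{3.3}$$

*The supports agree.* Otherwise choose $s\in A\setminus B$ and $t\in B\setminus A$, each of largest modulus. Neither is an end point. From $A-A=B-B$, remove the differences of $A\cap B$. Since $A$ is collision-free, what remains are the non-zero differences of $A$ involving a point of $A\setminus B$, and the largest of them is $r+|s|$. By the same argument for $B$, it is $r+|t|$. As $s\ne t$, we get $t=-s$. Hence

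$$|f[s]\,f[-r]|=|a[r+s]|=|g[t]\,g[r]|\ \ge\ |g[t]\,g[-r]|=|a[r-s]|=|f[s]\,f[r]|,$$

which contradicts (3.3).

*The coefficients agree.* On $A=B$, the quotient $q[t]:=g[t]/f[t]$ satisfies $q[s]\,\overline{q[t]}=1$ for $s\ne t$. If $N\ge3$, comparing any two points with a third shows that $q$ is constant, and hence unimodular. If $N=2$, the numbers $|f[\pm r]|^2$ and the numbers $|g[\pm r]|^2$ have the same sum $a[0]$, the same product $|a[2r]|^2$, and the same order (3.3). Thus $|q|=1$, and again $q$ is constant. In both cases $g$ is a rotation of $f$. ∎

This completes the proof of the theorem. It remains to see that the condition in (b) excludes only a null set, a point not addressed in [BP17]. "Almost all" refers to Lebesgue measure on the knots and coefficients.

**Lemma 3.3.** *Let $f$ in (1.1) be collision-free with real coefficients. If its knots $T_j$ are replaced by $\varepsilon T_j$, then $H$ is invertible for all sufficiently small $\varepsilon>0$.*

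*Proof.* Let $\tau_1,\dots,\tau_M$ be the positive knot differences of $f$. The scaled signal has the samples $p_\ell=a_f[0]+2\sum_\nu a_f[\tau_\nu]\cos(\varepsilon h\ell\tau_\nu)$. With $u_n:=M+\frac12+n$ and $v_k:=M+\frac12-k$, we obtain

$$H_{nk}=p_{u_n-v_k}-p_{u_n+v_k}=4\sum_{\nu=1}^M\sin(\varepsilon hu_n\tau_\nu)\,a_f[\tau_\nu]\,\sin(\varepsilon hv_k\tau_\nu).$$

So $H$ is the product of an invertible diagonal matrix and two matrices of the form $(\sin(\varepsilon x_jy_k))_{j,k=1}^M$, with distinct positive $x_j$ and distinct positive $y_k$. By the sine series and the Cauchy–Binet formula, the coefficient of $\varepsilon^{M^2}$ in the determinant of such a matrix is a non-zero multiple of

$$\det\bigl(x_j^{2\nu-1}\bigr)_{j,\nu=1}^M\cdot\det\bigl(y_k^{2\nu-1}\bigr)_{k,\nu=1}^M.$$

Up to positive factors, these are Vandermonde determinants in the $x_j^2$ and in the $y_k^2$, so they do not vanish. ∎

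**Corollary 3.4.** *For fixed $h>0$, almost all signals (1.1) with $T_N-T_1<\pi/h$ are determined by $|\hat f(h\ell)|$, $\ell=0,\dots,\frac32N(N-1)$.*

*Proof.* The parameters with $T_1<\dots<T_N<T_1+\pi/h$ and $c\in\mathbb C^N$ form a convex open set. On it, $\det H$ is real-analytic and, by Lemma 3.3, not identically zero. Its zeros therefore form a null set. So do the parameters with a collision, a vanishing coefficient, or $|c_1|=|c_N|$. ∎

## 4. Retrieval of splines with free knots

Let $m\ge1$, $N\ge1$ and $K:=N+m$. We consider

$$f=\sum_{j=1}^Nb_j\,B_{j,m},\qquad b_j\in\mathbb C,\tag{4.1}$$

with knots $T_1<\dots<T_K<T_1+\pi/h$. The B-spline $B_{j,m}(t)$ is $T_{j+m}-T_j$ times the divided difference of $(\cdot-t)_+^{m-1}$ at $T_j,\dots,T_{j+m}$; see [Boo78]. Distributional differentiation gives

$$B_{j,m}^{(m)}=(-1)^m(m-1)!\,(T_{j+m}-T_j)\sum_{k=j}^{j+m}\frac{\delta_{T_k}}{\prod_{n=j,\,n\ne k}^{j+m}(T_k-T_n)}.\tag{4.2}$$

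Hence $f^{(m)}=\sum_{k=1}^Kc_k\delta_{T_k}$ is a spike signal. As in [BP17, Section 4], this reduces the problem to the previous one. Now $H$ denotes the matrix belonging to $f^{(m)}$, and "determined" refers to all splines of the form (4.1), with free knots.

**Theorem 4.1.** *Let $f$ in (4.1) have collision-free knots, let all $c_k$ be non-zero, and let $|c_1|\ne|c_K|$. Then $f$ is determined by $|\hat f(h\ell)|$, $\ell=0,\dots,2K(K-1)$. If $H$ is invertible, the samples with $\ell=0,\dots,\frac32K(K-1)$ suffice.*

The assumption $c_k\ne0$, here and in (1.1), is tacit in [BP17], where the Hankel matrix would otherwise be singular.

*Proof.* Let $g$ be a spline of the form (4.1) with the same samples. Since $|\widehat{f^{(m)}}(\omega)|=|\omega|^m|\hat f(\omega)|$, Theorem 3.2 shows that $f^{(m)}$ and $g^{(m)}$ agree up to trivial ambiguities. These operations commute with differentiation up to a sign, which is itself a rotation. We may thus assume $f^{(m)}=g^{(m)}$. Then $f-g$ is a polynomial with compact support, and so it vanishes. ∎

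**Corollary 4.2.** *Almost all splines (4.1) are determined by $|\hat f(h\ell)|$, $\ell=0,\dots,\frac32K(K-1)$.*

*Proof.* If $N=m=1$, the squared samples of $f'$ are $p_\ell=4|b_1|^2\sin^2(\ell hw/2)$ with $w=T_2-T_1$. Then $p_2/p_1=4\cos^2(hw/2)$ gives $w$, and $p_1$ gives $|b_1|$.

In all other cases, it suffices to show that none of the real-analytic functions $c_k$, $|c_1|^2-|c_K|^2$ and $\det H$ of the parameters vanishes identically.

By (4.2), each $c_k$ is a non-zero linear form in $b$ with real weights. If $N\ge2$, the choice $b_1=0\ne b_N$ gives $c_1=0\ne c_K$. If $N=1$ and $m\ge2$, then $|c_1/c_K|\to\infty$ as $T_2\to T_1$.

Finally, take collision-free knots and a real $b$ with all $c_k\ne0$. Scaling the knots by $\varepsilon$ multiplies all $c_k$ by the same factor $\varepsilon^{1-m}$. Lemma 3.3 therefore gives $\det H\ne0$ for small $\varepsilon$. ∎

## 5. Algorithm and examples

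The proof of Theorem 3.2 also yields a reconstruction in which each knot is placed by comparing two moduli. Prony's method enters only as a means of computation. It returns the $n$ distinct non-zero nodes and the non-zero coefficients of an exponential sum from $2n$ consecutive samples [PT14].

**Algorithm 5.1.** *Input:* $N$, $h$, and the samples of a signal as in Theorem 3.2.

1. Compute $a=a_f$. In case (a), apply Prony's method to the $2M$-term sum $p_{\ell+1}-p_\ell$, $\ell=0,\dots,4M-1$, to find the nodes different from $1$. In case (b), solve (3.2) and take the zeros of $\Lambda_f$. Then solve the Vandermonde system given by (2.1).
2. Let $2r$ be the largest point of $\operatorname{supp}a$, and set $C:=\{-r,r\}$.
3. While $C$ has fewer than $N$ points, write the largest element of $\operatorname{supp}a\setminus(C-C)$ as $r+s$. Add $s$ to $C$ if $|a[r+s]|<|a[r-s]|$, and add $-s$ otherwise.
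4. If $N\ge3$, put $y:=|a[2r]\,a[r+s]/a[r-s]|$ for any inner point $s\in C$. If $N=2$, let $y$ be the smaller root of $y^2-a[0]\,y+|a[2r]|^2$.

*Output:* the support $C$, with $f[-r]=\sqrt y$ and $f[s]=a[r+s]/\sqrt y$ for $s\in C\setminus\{-r\}$.

To verify this, normalize $f$ by (3.3) and $f[-r]>0$. If $C$ is a proper subset of the support, then one of $\pm s$ in step 3 is a missing knot, as in the proof of Theorem 3.2. Every inner knot $t$ satisfies

$$\frac{|a[r+t]|}{|a[r-t]|}=\frac{|f[-r]|}{|f[r]|}<1.$$

This selects the sign in step 3 and gives $y=f[-r]^2$ in step 4. For $N=2$, the value of $y$ follows from the sum and product in the proof of Theorem 3.2.

We finish by showing that the condition on $H$ cannot be omitted from Theorem 3.2(b). In each example, both signals satisfy all hypotheses of [BP17, Theorem 3.1]. Their supports have different diameters, so they are not related by a trivial ambiguity.

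**Example 5.2.** Let $N=2$, $h=\pi/3$, and

$$f=(\sqrt2-1)\,\delta_0-(\sqrt2+1)\,\delta_2,\qquad g=\delta_0+i\sqrt3\,\delta_1.$$

Then $|\hat f(\omega)|^2=6-2\cos2\omega$ and $|\hat g(\omega)|^2=4+2\sqrt3\sin\omega$. At $\omega=0,h,2h,3h$, both take the values $4,7,7,4$. Thus $\frac32N(N-1)+1=4$ samples do not suffice, and the five samples in Theorem 3.2(a) are needed.

**Example 5.3.** Let $N=3$, $h=2\pi/11$, $\zeta=e^{-ih}$ and $\varphi=(1+\sqrt5)/2$. Consider

$$f=\delta_0+\varphi\zeta\,\delta_1+\varphi\zeta^4\,\delta_4,\qquad g=-\varphi\,\delta_0+\zeta^2\,\delta_2+\zeta^5\,\delta_5.$$

The knot distances are $1,3,4$ and $2,3,5$, the end coefficients have the moduli $1$ and $\varphi$, and $5h<\pi$. We have $\hat f(h\ell)=F(\zeta^{\ell+1})$ and $\hat g(h\ell)=G(\zeta^{\ell+1})$ with

$$F(z)=1+\varphi z+\varphi z^4,\qquad G(z)=-\varphi+z^2+z^5.$$

For $|z|=1$ and $w_k:=z^k+z^{-k}$,

$$|F(z)|^2=1+2\varphi^2+\varphi(w_1+w_4)+\varphi^2w_3,\qquad |G(z)|^2=2+\varphi^2-\varphi(w_2+w_5)+w_3.$$

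Since $\varphi^2-1=\varphi$, it follows that

$$|F(z)|^2-|G(z)|^2=\varphi\sum_{k=-5}^{5}z^k,$$

which vanishes at $z=\zeta,\dots,\zeta^{10}$. Hence $|\hat f(h\ell)|=|\hat g(h\ell)|$ for $\ell=0,\dots,9=\frac32N(N-1)$.
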